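\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Noise-induced insensitizing controls]{Noise-induced insensitizing controls for stochastic parabolic equations with disjoint control and observation regions}
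\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct exact insensitizing controls for linear stochastic parabolic equations with dynamic boundary conditions when the control and observation regions do not meet. The coefficients are bounded, deterministic and time independent, the unperturbed initial state is zero, and the sources decay like $\exp(-Mt^{-5})$ as $t\to0$. One localized drift control suffices if the noise coefficient has a strict peak that can be reached from the control region without crossing the observation region. For an interior observation region with connected complement, this covers any two distinct constant noise intensities in the bulk and on the surface. Without noise the conclusion can fail. We also show that controls acting in the whole diffusion term need no geometric condition, provided that the noise has one sign and is bounded away from zero on some open set. The main tool is a propagation of smallness estimate for the adjoint state, obtained by continuing its Wiener chaos kernels to complex times.
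\end{abstract}
\maketitle

\section{Introduction and Main Results}

A control is insensitizing when it makes a given functional of the state, the sentinel, stationary with respect to unknown errors in the data. For parabolic equations, such controls are usually built under the assumption that the control region meets the region where the sentinel is measured. This paper shows that a suitable spatial variation of a multiplicative noise can replace that assumption. With dynamic boundary conditions, the simplest such noise has one constant intensity in the bulk and another on the surface.

We begin with the setting. Let $T>0$, and let $G\subset\R^N$, $N\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. Write $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\Gamma$. The sets $G_0,\cO\subset G$ are open and nonempty, while $\cO_\Gamma$ is an open, possibly empty, subset of $\Gamma$. Let $W$ be a real standard Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. For a Hilbert space $H$, $L^2_{\mathcal F}(0,T;H)$ is the space of square integrable adapted $H$-valued processes. The state space is $\LL=L^2(G)\times L^2(\Gamma)$, with norm $|\cdot|$ and inner product $\la\cdot,\cdot\ra$.

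We study the system of Baroun, Boulite, Elgrou and Oukdach \cite{BBEO}:
\begin{equation}\label{sys}
\begin{cases}
dy-\Delta y\,dt=(\xi_1+a_1y+\chi_{G_0}u)\,dt+(a_2y+v_1)\,dW(t)&\text{in }Q,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=(\xi_2+b_1y_\Gamma)\,dt+(b_2y_\Gamma+v_2)\,dW(t)&\text{on }\Sigma,\\
y_\Gamma=y|_\Gamma&\text{on }\Sigma,\\
(y,y_\Gamma)|_{t=0}=(\tau_1\widehat y_0,\tau_2\widehat y_{0,\Gamma})&\text{in }G\times\Gamma.
\end{cases}
\end{equation}
Throughout the paper, the coefficients are real, \emph{deterministic and independent of time}:
\[
a_1,a_2\in L^\infty(G),\qquad b_1,b_2\in L^\infty(\Gamma).
\]
The source $\xi=(\xi_1,\xi_2)\in L^2_{\mathcal F}(0,T;\LL)$ is known. The numbers $\tau_1,\tau_2$ and the unit vector $(\widehat y_0,\widehat y_{0,\Gamma})\in\LL$ are unknown. This vector is deterministic, since $\mathcal F_0$ is trivial. The controls are $u\in L^2_{\mathcal F}(0,T;L^2(G_0))$ and $v=(v_1,v_2)\in L^2_{\mathcal F}(0,T;\LL)$, and the sentinel is
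\[
\Phi=\frac12\E\int_0^T\!\!\int_{\cO}|y|^2\,dx\,dt+\frac12\E\int_0^T\!\!\int_{\cO_\Gamma}|y_\Gamma|^2\,d\sigma\,dt .
\]

\begin{df}
The pair $(u,v)$ \emph{insensitizes} $\Phi$ if $\partial\Phi/\partial\tau_1$ and $\partial\Phi/\partial\tau_2$ vanish at $\tau_1=\tau_2=0$ for every choice of $(\widehat y_0,\widehat y_{0,\Gamma})$.
\end{df}

Let $B=(a_2,b_2)$ be the noise coefficient. For $Z\subset\overline G$, the phrase ``$B\le\beta$ on $Z$'' means that $a_2\le\beta$ a.e.\ in $Z\cap G$ and $b_2\le\beta$ a.e.\ on $Z\cap\Gamma$. Lower bounds are read in the same way. A \emph{patch} is a nonempty open subset of $G$, or a nonempty relatively open subset of $\Gamma$. Our assumption says that the noise has a peak which is accessible from $G_0$.

\medskip
\noindent\textbf{(H)} There is a connected, relatively open set $U\subset\overline G$ with
\begin{equation}\label{geo}
U\cap G_0\ne\emptyset,\qquad U\cap(\cO\cup\cO_\Gamma)=\emptyset,
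\end{equation}
and there are a compact set $D\subset U$, a patch $S$ and numbers $\beta\in\R$, $\delta>0$ such that
\begin{equation}\label{peak}
B\le\beta\ \text{ on }\overline G\setminus D,\qquad B\ge\beta+\delta\ \text{ on }S,
\end{equation}
or such that \eqref{peak} holds for $-B$.
\medskip

The following theorem is our main result.

\begin{thm}\label{main}
Assume \textup{(H)}. There are constants $M,C>0$ with the following property. For every $\xi$ with $\exp(Mt^{-5})\xi\in L^2_{\mathcal F}(0,T;\LL)$, there is a control $u$ such that $(u,0)$ insensitizes $\Phi$ and
\[
|u|_{L^2_{\mathcal F}(0,T;L^2(G_0))}\le C\,\big|\exp(Mt^{-5})\xi\big|_{L^2_{\mathcal F}(0,T;\LL)}.
\]
\end{thm}

The time $T$ is arbitrary, the noise may be arbitrarily weak, and $\partial\cO$ need not be regular. To give examples, put $K=\overline{\cO\cup\cO_\Gamma}$, and suppose that $U=\overline G\setminus K$ is connected and meets $G_0$. Then (H) holds in each of the following cases.
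\begin{enumerate}
\item[(a)] $K\subset G$, and $a_2\ne b_2$ are constants. Here one takes $D=S=\Gamma$.
\item[(b)] $a_2\in C(\overline G)$, $b_2=a_2|_\Gamma$, and the maximum or the minimum of $a_2$ is not attained on $K$. For a given nonconstant $a_2$, this is true whenever $K$ has small diameter.
\end{enumerate}
If diffusion controls are allowed, as in \cite{BBEO}, the position of the sets no longer matters and the drift control can be dropped.

\begin{thm}\label{diff}
Assume that $B\ge\delta$ on a patch $S$, or that $-B\ge\delta$ on a patch $S$, for some $\delta>0$. Then there are constants $M,C>0$ with the following property. For every $\xi$ with $\exp(Mt^{-5})\xi\in L^2_{\mathcal F}(0,T;\LL)$, there is a control $v$ such that $(0,v)$ insensitizes $\Phi$ and
\[
|v|_{L^2_{\mathcal F}(0,T;\LL)}\le C\,\big|\exp(Mt^{-5})\xi\big|_{L^2_{\mathcal F}(0,T;\LL)}.
\]
\end{thm}

An elementary example shows that both conclusions can fail in the absence of noise.

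\begin{prop}\label{counter}
Let $G$ be the unit ball of $\R^3$, and take $\cO=\{|x|<r\}$, $\cO_\Gamma=\emptyset$, $G_0=G\setminus\overline\cO$ and $a_1=a_2=b_1=b_2=0$. For every $r$ in a dense $G_\delta$ subset of $(0,1)$ and all $0<t_1<t_2<T$, there is a deterministic source $\xi\in L^2(0,T;\LL)$, vanishing outside $(t_1,t_2)$, for which no pair $(u,v)$ insensitizes $\Phi$.
\end{prop}

By example (a), all these sources admit an insensitizing drift control as soon as $b_2=0$ is replaced by any nonzero constant.

Insensitizing controls go back to Lions \cite{Lions}. For the heat equation with $G_0\cap\cO\ne\emptyset$, Bodart and Fabre \cite{BF} solved the approximate problem and de Teresa \cite{dT} solved the exact one. For disjoint regions, approximate insensitization was obtained in an example in \cite{MOT}, and in much greater generality by Kavian and de Teresa \cite{KT}. These are the closest earlier results on the geometric question. They rest on unique continuation and do not give exact controls. For the wave equation, exact results with disjoint regions hold under geometric control conditions \cite{Alabau}. The arithmetic mechanism behind Proposition \ref{counter} is familiar from one-dimensional parabolic control \cite{Dolecki,ABGT}.

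Stochastic heat equations were treated in \cite{YS,Liu}, and dynamic boundary conditions in \cite{BBEO}. Extensions to anisotropic operators and to coupled systems are given in \cite{BEMR,BER}. The theorem of \cite{BBEO} assumes $G_0\cap\cO\ne\emptyset$ and uses all of $u,v_1,v_2$. Remarks 1.2 and 1.3 of that paper ask about disjoint regions and about the use of $u$ alone, and both restrictions are still present in \cite{BER}. Under (H), Theorem \ref{main} answers the two questions together. We know of no earlier exact insensitization result for a stochastic parabolic equation with disjoint regions.

The situation for null controllability is quite different. It holds with an additional diffusion control \cite{TZ}. With one drift control, it holds for noise that is constant in space \cite{Lu} or, on the torus, analytic in space \cite{LW}. Huang and Liu \cite{HL} showed that it can fail when the noise coefficient is a smooth bump supported away from the control region. Assumption (H) allows such bumps, and in our proof they are what makes the control possible.

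Two remarks describe the scope and the method.

\begin{rmk}
Our results do not contain the theorem of \cite{BBEO}. For overlapping regions and three controls, that theorem allows adapted coefficients and the weaker weight $\exp(Mt^{-1})$. As in \cite{BBEO}, we take the unperturbed initial state to be zero. Some restriction on it is already necessary for the deterministic heat equation \cite{dT}.
\end{rmk}

\begin{rmk}
The backward adjoint state has the form $X(t)q(t)$, where $q$ solves the free forward equation and $X$ solves a Lyapunov equation. We first propagate smallness of $X(t)h$ from $G_0$ to compact subsets of $U$. For this we use that the chaos kernels of $Xq$ are holomorphic in the time increments, a property that general solutions of backward equations do not have. Precision $e^{-k}$ is obtained at cost $e^{Ck^{5/3}}$.

This propagation stops at $\partial\cO$. However, by correlating $q$ with a suitable random variable, we produce a state $h$ that is concentrated near the peak of the noise, hence inside $U$. For such a state we can estimate $\la X(t)h,h\ra$, which is the energy that the sentinel records from $h$. This gives information on $q$ near the peak. A telescoping argument, which works because $5/3<2$, completes the proof.
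\end{rmk}

Section \ref{s2} introduces the operators, and Section \ref{s3} gives the dual formulation. Section \ref{s4} contains the Carleman estimates and the propagation of smallness. The observability inequality is proved in Section \ref{s5}, and the results stated above in Section \ref{s6}.

\section{Functional setting and the Lyapunov operator}\label{s2}

From now on, an element of $\LL$ is denoted by one letter, and spaces are complexified when complex times occur. The positive constants $C$ and $c$ depend only on the fixed data and may change from line to line. For $Z\subset\overline G$, $\chi_Z$ denotes multiplication by $(\chi_{Z\cap G},\chi_{Z\cap\Gamma})$. A smooth function on $\overline G$ multiplies both components.

Let $\HH^j=\{(w,w_\Gamma)\in H^j(G)\times H^j(\Gamma):w_\Gamma=w|_\Gamma\}$ for $j=1,2$. The operator
\[
A_0(w,w_\Gamma)=(-\Delta w,\,-\Delta_\Gamma w_\Gamma+\partial_\nu w)
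\]
is self-adjoint and nonnegative, with domain $\HH^2$ and form domain $\HH^1$ \cite{MMS}. Its form is $\int_G|\nabla w|^2+\int_\Gamma|\nabla_\Gamma w_\Gamma|^2$. Since $\HH^1\subset H^1(G)\times H^1(\Gamma)$, the min-max principle and Weyl's law show that $A_0$ has at most $C\Lambda^{N/2}$ eigenvalues in $[0,\Lambda]$ for $\Lambda\ge1$. For real $\eta\in C^\infty(\overline G)$ and $w\in\HH^2$,
\begin{equation}\label{ims}
\re\la A_0w,\eta^2w\ra=|A_0^{1/2}(\eta w)|^2-\int_G|\nabla\eta|^2|w|^2-\int_\Gamma|\nabla_\Gamma\eta|^2|w_\Gamma|^2 .
\end{equation}
We regard pairs of coefficients as multiplication operators, and put $A=A_0-(a_1,b_1)$ and $\cC=\chi_{\cO\cup\cO_\Gamma}$. Then \eqref{sys} reads
\[
dy=(-Ay+\xi+\chi_{G_0}u)\,dt+(By+v)\,dW(t).
\]
This equation has a unique weak solution \cite[Theorem 2.1]{BBEO}, which is also its mild solution.

For $h\in\LL$, let $q_h$ solve $dq=-Aq\,dt+Bq\,dW(t)$ with $q(0)=h$. It satisfies
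\begin{equation}\label{energy}
\sup_{t\le T}\E|q_h(t)|^2+\E\int_0^T|q_h|_{\HH^1}^2\,dt\le C|h|^2 .
\end{equation}
Iterating the mild formula gives the chaos expansion
\begin{equation}\label{chaos}
q_h(t)=\sum_{j\ge0}\int_{0<s_1<\dots<s_j<t}e^{-(t-s_j)A}Be^{-(s_j-s_{j-1})A}\cdots Be^{-s_1A}h\,dW(s_1)\cdots dW(s_j).
\end{equation}
We shall use the following known inequality \cite[Theorem 1.2]{BBEM}.

\begin{lm}\label{known}
For every nonempty open set $\omega\subset G$ there is $C>0$ such that
\[
\E|q_h(\tau)|^2\le e^{C/\tau}\,\E\int_0^\tau|\chi_\omega q_h|^2\,dt\qquad(0<\tau\le T,\ h\in\LL).
\]
\end{lm}

Let $\cH$ be the space of Hilbert--Schmidt operators on $\LL$. The operator $\cA F=AF+FA-BFB$ is self-adjoint and bounded below on $\cH$, being a bounded symmetric perturbation of $F\mapsto A_0F+FA_0$. By the It\^o isometry and Duhamel's formula, the second moment of $q_h$ is
\begin{equation}\label{rho}
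\rho_h(s):=\E[q_h(s)\otimes q_h(s)]=e^{-s\cA}(h\otimes h).
\end{equation}
The symmetry of $e^{-s\cA}$ gives
\begin{equation}\label{sym}
\la\rho_h(s)g,g\ra=\la\rho_g(s)h,h\ra\le|h|^2\,\E|q_g(s)|^2 .
\end{equation}

\begin{lm}\label{lyap}
The Lyapunov equation
\begin{equation}\label{X}
X(t)=\int_t^Te^{-(s-t)A}\big(\cC+BX(s)B\big)e^{-(s-t)A}\,ds,\qquad0\le t\le T,
\end{equation}
has a solution consisting of bounded nonnegative self-adjoint operators. It extends to a bounded holomorphic function on $\mathcal D_T=\{t\in\mathbb C:\re t<T,\ |t-T|<2T\}$. If $h\in\LL$, $\re z>0$ and $t+z\in\mathcal D_T$, then $p(z)=X(t+z)e^{-zA}h$ belongs to $\HH^2$ and
\begin{equation}\label{peq}
p'(z)=Ap(z)-BX(t+z)Be^{-zA}h-\cC e^{-zA}h .
\end{equation}
\end{lm}

\begin{proof}
Solve \eqref{X} by iteration, integrating along the segment $[t,T]$. The $j$-th term of the resulting series is holomorphic on $\mathcal D_T$, has norm at most $(C|T-t|)^j/j!$, and is nonnegative for real $t$. This proves the first two assertions.

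For real $t\ge0$ and $0<z<T-t$, differentiating \eqref{X} gives \eqref{peq} tested against any $f\in\HH^2$, with $\la p,Af\ra$ in place of $\la Ap,f\ra$. Both sides of this identity are holomorphic in $(t,z)$, so it holds on the whole convex set under consideration. As $A$ is self-adjoint, $p(z)\in\HH^2$ and \eqref{peq} follows.
\end{proof}

\section{Reduction to an observability problem}\label{s3}

This section expresses the insensitivity condition in terms of $X$.

\begin{prop}\label{red}
The pair $(u,v)$ insensitizes $\Phi$ if and only if
\begin{equation}\label{moment}
\E\int_0^T\big(\la\xi+\chi_{G_0}u,Xq_h\ra+\la v,XBq_h\ra\big)\,dt=0\qquad\text{for all }h\in\LL .
\end{equation}
Moreover,
\begin{equation}\label{gram}
\la X(t)h,h\ra=\E\int_0^{T-t}|\cC q_h(s)|^2\,ds .
\end{equation}
\end{prop}

\begin{proof}
Let $dy=(-Ay+f)\,dt+(By+v)\,dW$ with $y(0)=g$, and let $Y(s,t)$ be the integrand in \eqref{X}. For fixed $s$, the processes $e^{-(s-t)A}y(t)$ and $e^{-(s-t)A}q_h(t)$, $t\le s$, are It\^o processes in $\LL$. It\^o's formula gives
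\[
\E\la Y(s,s)y(s),q_h(s)\ra=\la Y(s,0)g,h\ra+\E\int_0^s\big(\la Y(s,t)f,q_h\ra+\la Y(s,t)(By+v),Bq_h\ra\big)\,dt .
\]
Integrate over $s\in(0,T)$. The terms $\la XBy,Bq_h\ra$ cancel, and
\[
\E\int_0^T\la\cC y,q_h\ra\,dt=\la X(0)g,h\ra+\E\int_0^T\big(\la f,Xq_h\ra+\la v,XBq_h\ra\big)\,dt .
\]
Take $g=0$ and $f=\xi+\chi_{G_0}u$. The two derivatives of $\Phi$ are the values of the left side at $h=(\widehat y_0,0)$ and $h=(0,\widehat y_{0,\Gamma})$. This proves the first assertion. The same identity on $(t,T)$, with $f=v=0$ and $g=h$, is \eqref{gram}.
\end{proof}

The observations associated with $u$ and $v$ are the seminorms
\[
J_1(t,h)^2=\E\int_t^T|\chi_{G_0}X(s)q_h(s-t)|^2\,ds,\qquad
J_2(t,h)^2=\E\int_t^T|X(s)Bq_h(s-t)|^2\,ds .
\]
By the Markov property,
\begin{equation}\label{markov}
\E\,J_i(t+s,q_h(s))^2\le J_i(t,h)^2,\qquad i=1,2.
\end{equation}
Our goal is to bound $\E|q_h(t)|^2$ by a multiple of $J_i(0,h)^2$.

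\section{Carleman estimates and propagation of smallness}\label{s4}

In this section $U\subset\overline G$ is connected, relatively open and satisfies \eqref{geo}, and $D$ is any compact subset of $U$. The noise coefficient is only assumed to be bounded.

\subsection{An elliptic Carleman estimate with a parameter}
The computation and the choice of weights follow Fursikov and Imanuvilov \cite{FI}. Related estimates for dynamic and Ventcel boundary conditions are in \cite{MMS,Buffe}. We give the proof because we need uniformity in an unbounded parameter $\gamma$.

\begin{lm}\label{bulk}
Let $Z=G$ or $Z=\R\times G$, let $\psi\in C^\infty(\overline Z)$, and let $K\subset\overline Z$ be a compact set on which $\nabla\psi\neq0$. There are $\mu,R>0$ such that $\phi=R(e^{\mu\psi}-1)$ satisfies $|\nabla\phi|\ge4$ on $K$ and has the following property. For large $\lambda$, all $\gamma\ge-\lambda^2$ and all real $w\in H^2(Z)$ supported in a fixed compact subset of $\overline Z$,
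\begin{equation}\label{bulkest}
c\int_Z(|\nabla w|^2+\lambda^2w^2)+\mathcal B(w)\le\frac1\lambda\int_Zf^2+C\int_{Z\setminus K}(|\nabla w|^2+\lambda^2w^2).
\end{equation}
Here $f=e^{\lambda\phi}(-\Delta+\gamma)e^{-\lambda\phi}w$ and
\[
\mathcal B(w)=\int_{\partial Z}\Big[n\big(|\partial_\nu w|^2+\lambda^2n^2w^2-\mathcal Q\big)-2\partial_\nu w\,\nabla_\Gamma\phi\cdot\nabla_\Gamma w-(\Delta\phi+m)w\,\partial_\nu w\Big],
\]
where $\nabla_\Gamma$ is the tangential gradient on $\partial Z$ and
\[
n=-\partial_\nu\phi,\qquad m=R\mu^2e^{\mu\psi}|\nabla\psi|^2,\qquad\mathcal Q=|\nabla_\Gamma w|^2+(\gamma-\lambda^2|\nabla_\Gamma\phi|^2)w^2 .
\]
\end{lm}

\begin{proof}
We have $f+\lambda mw=P_1+P_2$, where
\[
P_1=-\Delta w+(\gamma-\lambda^2|\nabla\phi|^2)w,\qquad P_2=2\lambda\nabla\phi\cdot\nabla w+\lambda(\Delta\phi+m)w .
\]
Integration by parts yields
\begin{align*}
\frac1\lambda\int_ZP_1P_2=\mathcal B(w)&+\int_Z\Big[2\phi''(\nabla w,\nabla w)+m|\nabla w|^2+w\,\nabla(\Delta\phi+m)\cdot\nabla w\Big]\\
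&+\int_Z\Big[2\lambda^2\phi''(\nabla\phi,\nabla\phi)-\lambda^2m|\nabla\phi|^2+m\gamma\Big]w^2 .
\end{align*}
Now $\phi''=Re^{\mu\psi}(\mu^2\nabla\psi\otimes\nabla\psi+\mu\psi'')$. Fix $\mu$ so large that $2\phi''\ge-m/2$ and $2\phi''(\nabla\phi,\nabla\phi)\ge\frac32m|\nabla\phi|^2$ on $K$. Then fix $R$ so that $|\nabla\phi|\ge4$ on $K$. The last bracket is at least $7m\lambda^2$ on $K$. It is at least $-C\lambda^2$ elsewhere, since $m\ge0$. Finally $P_1P_2\le f^2+C\lambda^2w^2$, and the lower order terms are absorbed for large $\lambda$.
\end{proof}

\begin{lm}\label{weight}
There is $\psi\in C^\infty(\overline G)$ such that $\psi>0$ on $D$, $\psi<0$ on $\overline G\setminus U$, and $-\partial_\nu\psi>4|\nabla_\Gamma\psi|$ on $\Gamma$, and such that $\psi$ has finitely many critical points, all lying in
\[
\omega:=G_0\cup\{x\in G:\psi(x)<0\}.
\]
\end{lm}

\begin{proof}
Enlarge $D$ so that it is connected and contains a ball $G_1\subset G_0$. By Sard's theorem there is a smooth $\psi_0$, positive on $D$ and negative off $U$, such that $0$ is a regular value of $\psi_0$ and of $\psi_0|_\Gamma$. Then $\{\psi_0\ge0\}$ is a compact manifold with corners. After subtracting a function supported near the components that miss $D$, we may assume it is connected. Hence $V=G\cap\{\psi_0>0\}$ is connected.

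Choose $\eta>0$ so that $\psi_0<-2\eta$ off $U$, and so that neither $\psi_0$ nor $\psi_0|_\Gamma$ has a critical value in $[-2\eta,0]$. Let $d$ be the distance to $\Gamma$. Take a smooth $\zeta:[0,\infty)\to[0,1]$ with $\zeta'(0)>0$ and $\zeta=1$ on $[1,\infty)$. For small $\eps$, the function $\psi_0+\eta\zeta(d/\eps)$ satisfies the required inequality on $\Gamma$. It has no critical point in $\{-2\eta\le\psi_0\le0\}$, because the derivatives along the level sets of $d$ are unchanged.

A small perturbation gives a Morse function $\psi$ with these two properties and with $\psi_0\le\psi\le\psi_0+2\eta$. Its critical points lie in $G\cap\{\psi<0\}$ or in $V$, where $\psi>0$. It remains to compose $\psi$ with a diffeomorphism, compactly supported in $V$, that moves the latter points into $G_1$.
\end{proof}

Choose an open set $\omega'\Subset\omega$ that contains the critical points of $\psi$. Let $\phi$ be given by Lemma \ref{bulk} with $Z=G$ and $K=\overline G\setminus\omega'$. It has the same sign as $\psi$. We write $|h|_\lambda=|e^{\lambda\phi}h|$.

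\begin{prop}\label{carl}
For large $\lambda$, all $\gamma\ge-\lambda^2$ and all $h\in\HH^2$,
\[
|h|_\lambda^2\le C\lambda^{-3}|(A+\gamma)h|_\lambda^2+C|\chi_\omega h|_\lambda^2 .
\]
\end{prop}

\begin{proof}
We may assume that $h$ is real. We may also replace $A$ by $A_0$, as bounded potentials are absorbed. Put $w=e^{\lambda\phi}h$ and $(f,f_\Gamma)=e^{\lambda\phi}(A_0+\gamma)h$. On $\Gamma$,
\[
f_\Gamma=-\Delta_\Gamma w+2\lambda\nabla_\Gamma\phi\cdot\nabla_\Gamma w+(\gamma-\lambda^2|\nabla_\Gamma\phi|^2+\lambda\Delta_\Gamma\phi+\lambda n)w+\partial_\nu w .
\]
Multiplying by $nw$ and integrating by parts, we get
\[
\int_\Gamma n\mathcal Q\le C\int_\Gamma|w|\big(|f_\Gamma|+|\partial_\nu w|+\lambda|w|\big).
\]
We have $|\nabla_\Gamma\phi|\le n/4$ and $n\ge3$. Therefore $|\nabla_\Gamma w|^2\le\mathcal Q+\lambda^2n^2w^2$, and
\[
2|\partial_\nu w\,\nabla_\Gamma\phi\cdot\nabla_\Gamma w|\le\tfrac n4\big(|\partial_\nu w|^2+\mathcal Q+\lambda^2n^2w^2\big).
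\]
For large $\lambda$ it follows that
\[
\mathcal B(w)\ge\int_\Gamma\Big[\tfrac34n\big(|\partial_\nu w|^2+\lambda^2n^2w^2\big)-\tfrac54n\mathcal Q-C|w||\partial_\nu w|\Big]\ge c\lambda^2\int_\Gamma w^2-C\lambda^{-2}\int_\Gamma f_\Gamma^2 .
\]
Next, multiply $f$ by $\zeta^2w$, where $\zeta\in C_c^\infty(\omega)$ equals $1$ on $\omega'$. Since $\gamma\ge-\lambda^2$, this gives
\[
\int_{\omega'}|\nabla w|^2\le C\lambda^2\int_\omega w^2+C\lambda^{-2}\int_Gf^2 .
\]
Inserting both estimates in \eqref{bulkest} completes the proof.
\end{proof}

\subsection{Estimates in complex time}
Put
\[
a=\lambda^{-2},\qquad\ell=\lambda^{-7/5},\qquad\mathcal D=\{z\in\mathbb C:|z|<1,\ \re z>0\}.
\]
The next lemma bounds a solution of the backward equation at one instant. The same weight appears on both sides, so the estimate can be iterated.

\begin{lm}\label{mean}
Let $\mm_0$ be the uniform probability measure on $(0,2a)$. For large $\lambda$ there is a probability measure $\mm_1$ on $\{\re z\ge a,\ |z|\le2\ell\}$ such that $\mm=\frac12(\mm_0+\mm_1)$ has the following property. Suppose that $p:4\ell\mathcal D\to\HH^2$ is holomorphic, that $p(s)\to p(0)$ in $\LL$ as $s\downarrow0$, and that $p'=Ap-g$ with $g$ bounded in $\LL$. Then
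\[
|p(0)|_\lambda^2\le C\int\Big[\lambda^{-7/5}\big(|p|_\lambda^2+|g|_\lambda^2\big)+\lambda^{3/5}|\chi_\omega p|_\lambda^2\Big]\,d\mm .
\]
\end{lm}

\begin{proof}
Fix $b\in(a,3a)$, and let $T_b$ be the boundary of the triangle with vertices $b\pm i\ell$ and $b+\ell$. Set
\[
\kappa(s)=(1-s^2/\ell^2)^{10},\qquad w(\gamma)=\int_{-\ell}^\ell e^{i\gamma s}\kappa(s)p(b+is)\,ds .
\]
An integration by parts gives
\[
(A+\gamma)w(\gamma)=\int_{-\ell}^\ell e^{i\gamma s}\big(\kappa(s)g(b+is)+i\kappa'(s)p(b+is)\big)\,ds .
\]
For $\gamma\ge-\lambda^2$, we apply Proposition \ref{carl} to $w(\gamma)$.

For $\gamma<-\lambda^2$, put $z=is$ and move the contour to the other two sides of the triangle. There $|1+z^2/\ell^2|\le C\re z/\ell$, so that $|e^{\gamma z}(1+z^2/\ell^2)^{10}|\le C(\ell|\gamma|)^{-10}$. Hence
\[
\int_{-\infty}^{-\lambda^2}|w(\gamma)|_\lambda^2\,d\gamma\le C(\ell\lambda^2)^{-19}\int_{T_b}|p|_\lambda^2\,|dz|\le C\lambda^{-2}\int_{T_b}|p|_\lambda^2\,|dz| .
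\]

By Young's inequality, $\lambda^{-3}\kappa'^2\le C\lambda^{-1/5}\kappa^{9/5}\le\eta\kappa^2+C_\eta\lambda^{-2}$ for every $\eta>0$. Add the two ranges of $\gamma$, use Plancherel's theorem, and take $\eta$ small. We obtain
\[
\int_{-\ell}^\ell\kappa^2|p(b+is)|_\lambda^2\,ds\le C\int_{T_b}\Psi\,|dz|,\qquad\Psi=\lambda^{-2}\big(|p|_\lambda^2+|g|_\lambda^2\big)+|\chi_\omega p|_\lambda^2 .
\]
Let $\mm_1$ be the average over $b\in(a,3a)$ of the normalized arc length on $T_b$. The mean value inequality on the disc $|z-2a|<a$ gives
\[
|p(2a)|_\lambda^2\le C\,\frac\ell a\int\Psi\,d\mm_1=C\lambda^{3/5}\int\Psi\,d\mm_1 .
\]
Finally, $p(0)=e^{-2aA}p(2a)+\int_0^{2a}e^{-sA}g(s)\,ds$, and \eqref{ims} implies $|e^{-sA}h|_\lambda\le e^{C\lambda^2s}|h|_\lambda$. Thus $|p(0)|_\lambda^2\le C|p(2a)|_\lambda^2+Ca^2\int|g|_\lambda^2\,d\mm_0$, and the lemma follows.
\end{proof}

We also need to pass from real to complex times, with an exponent that does not depend on the number of variables.

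\begin{lm}\label{cont}
Let $f$ be holomorphic on $\mathcal D^j$ with values in a Hilbert space. Assume $|f|\le1$, and let $I$ be the norm of $f$ in $L^2((0,1)^j)$. If $0<\vartheta<1/2$, and if $|z_l|\le1/2$ and $\re z_l\ge\vartheta$ for all $l$, then
\[
|f(z)|\le(C/\vartheta)^j\,I^{\vartheta/\pi},
\]
where $C$ is an absolute constant.
\end{lm}

\begin{proof}
The map $\zeta=\log\frac z{1-z^2}$ sends $\mathcal D$ conformally onto the strip $|\im\zeta|<\pi/2$, and $(0,1)$ onto $\R$. On $\R$ we have $\cosh^{-2}(\zeta/2)\le8\,dz/d\zeta$. Put
\[
F(\zeta)=f(z(\zeta_1),\dots,z(\zeta_j))\prod_l\frac1{\cosh(\zeta_l/2)},\qquad I(b)=|F(\cdot+ib)|_{L^2(\R^j)}.
\]
Then $I(0)\le C^jI$, and $I(b)\le C^j$ for $|b|_\infty<\pi/2$. The three lines theorem, applied to the $L^2$-valued function $s\mapsto F(\cdot+sb/|b|_\infty)$, gives
\[
I(b)\le C^jI^{1-2|b|_\infty/\pi}.
\]
For the points in the statement,
\[
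\cos(\im\zeta_l)\ge\frac{\re z_l}{|z_l|}\cdot\frac{1-|z_l|^2}{1+|z_l|^2}\ge\vartheta,\qquad|\cosh(\zeta_l/2)|\le C\vartheta^{-1/2}.
\]
In particular $|\im\zeta_l|\le\pi/2-\vartheta$. The mean value inequality on the polydisc of radius $\vartheta/2$ gives $|F(\zeta)|\le(C/\vartheta)^{j/2}I^{\vartheta/\pi}$, which proves the lemma.
\end{proof}

\subsection{Propagation of smallness}

\begin{prop}\label{prop}
There is $C>0$ such that, for all $t\in[0,3T/4]$, $k\ge1$ and $h\in\LL$,
\[
|\chi_DX(t)h|\le e^{Ck^{5/3}}J_1(t,h)+e^{-k}|h| .
\]
\end{prop}

\begin{proof}
Let $|h|=1$, and let $\lambda$ be a large fixed multiple of $k$. Since $X$ is bounded, we may assume that $J_1(t,h)\le\exp(-\lambda^{5/3})$. Put $n=\lceil\lambda\rceil$. As $n\ell\to0$, we may also assume that $8n\ell\le\min(1,T/8)$.

Apply Lemma \ref{mean} to equation \eqref{peq}. Recall that $\phi\le0$ on $\cO\cup\cO_\Gamma$ and on $\omega\setminus G_0$. For all complex $h'$ and all $t'\in\mathbb C$ with $|t'-t|\le2n\ell$, we find
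\begin{align*}
|X(t')h'|_\lambda^2\le{}&\frac1{2\lambda}\sum_{\alpha=0}^1\int|X(t'+z)B^\alpha e^{-zA}h'|_\lambda^2\,d\mm(z)+C\lambda|h'|^2\\
&+e^{C\lambda}\int|\chi_{G_0}X(t'+z)e^{-zA}h'|^2\,d\mm(z).
\end{align*}
The first integrand has the same form as the left side. Starting from $(t,h)$ and iterating $n$ times, we get
\begin{equation}\label{iter}
|X(t)h|_\lambda^2\le e^{C\lambda}(C/\lambda)^n+C\lambda\sum_{j<n}(C/\lambda)^j+2e^{C\lambda}\max_{j\le n,\,\alpha}\int|f_{j,\alpha}|^2\,d\mm^{\otimes j}.
\end{equation}
Here $\alpha\in\{0,1\}^{j-1}$ and
\[
f_{j,\alpha}(z)=\chi_{G_0}X(t+z_1+\dots+z_j)\,e^{-z_jA}B^{\alpha_{j-1}}\cdots e^{-z_2A}B^{\alpha_1}e^{-z_1A}h .
\]
The function $f_{j,\alpha}$ is holomorphic and bounded by $C^j$ on $(4\ell\mathcal D)^j$. Moreover,
\begin{equation}\label{real}
|f_{j,\alpha}|_{L^2((0,4\ell)^j;\LL)}\le J_1(t,h).
\end{equation}
If all $\alpha_l$ equal $1$, this follows from \eqref{chaos} and the It\^o isometry, because $f_{j,\alpha}$ is then a chaos kernel of the observation, written in the time increments. If $\alpha_l=0$, the function depends on $z_l$ and $z_{l+1}$ only through their sum. Merging such variables and using $4\ell\le1$ reduces \eqref{real} to the first case.

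The measure $\mm^{\otimes j}$ is an average of products of copies of $\mm_0$ and $\mm_1$. Fix one such product. Regard $f_{j,\alpha}$ as a function of the $\mm_1$-variables, with values in the Lebesgue space $L^2$ of the other variables over $(0,4\ell)$. Rescale by $4\ell$ and apply Lemma \ref{cont} with $\vartheta=a/(4\ell)=\frac14\lambda^{-3/5}$. The density of $\mm_0$ is at most $\lambda^2$, so \eqref{real} yields
\[
\int|f_{j,\alpha}|^2\,d\mm^{\otimes j}\le\lambda^{Cj}J_1(t,h)^{2\vartheta/\pi}\le\exp\big(C\lambda\log\lambda-c\lambda^{16/15}\big).
\]
Hence the right side of \eqref{iter} is at most $C\lambda$. Since $\phi\ge c$ on $D$, we conclude that $|\chi_DX(t)h|\le C\lambda^{1/2}e^{-c\lambda}\le e^{-k}$ when $\lambda/k$ is large enough.
\end{proof}

\section{The observability inequality}\label{s5}

We treat the two theorems together. Replacing $(W,B,v)$ by $(-W,-B,-v)$ if necessary, we are in one of the following cases.
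\begin{itemize}
\item \emph{Case 1.} Conditions \eqref{geo} and \eqref{peak} hold, and $J=J_1$.
\item \emph{Case 2.} $B\ge\delta$ on $S$, $\beta=0$, and $J=J_2$.
\end{itemize}
For a large parameter $k$, put
\[
\eps=e^{-\sqrt k},\qquad H=\eps A-k(B-\beta),\qquad E=e^{-H}.
\]
The operator $E$ is positive and self-adjoint. With $L=1+\|B-\beta\|$, it satisfies $\|E^\theta\|\le e^{\theta Lk}$ for $\theta\ge0$. It amplifies a state in the region where $B>\beta$.

\subsection{Concentration at the peak of the noise}
The first lemma says that, when the observation is small, the sentinel does not register this amplification.

\begin{lm}\label{tilt}
For large $k$, all $t\in[0,2T/3]$ and all $f\in\LL$,
\[
\la X(t+\eps)Ef,Ef\ra\le C|f|^2+e^{Ck^{5/3}}J(t,f)^2 .
\]
\end{lm}

\begin{proof}
Let $I_j$ be the $j$-fold iterated It\^o integral of $1$ over $(0,\eps)$, with $I_0=1$. By \eqref{chaos},
\[
\E[I_jq_f(\eps)]=\int_{0<s_1<\dots<s_j<\eps}e^{-(\eps-s_j)A}B\cdots Be^{-s_1A}f\,ds ,
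\]
and this vector has norm at most $C(\eps\|B\|)^j|f|/j!$. The Dyson series for $E$ is therefore
\[
Ef=e^{-\beta k}\sum_{j\ge0}(k/\eps)^j\,\E[I_jq_f(\eps)].
\]
Truncate it at $n=\lceil C'k\rceil$, with $C'$ a large constant, and put
\[
\Theta=e^{-\beta k}\sum_{j\le n}(k/\eps)^jI_j,\qquad h=\E[\Theta q_f(\eps)].
\]
Then
\[
|Ef-h|\le|f|,\qquad|h|\le2e^{Lk}|f|,\qquad\E\Theta^2\le e^{Ck^{3/2}}.
\]
It is enough to estimate $\la Xh,h\ra$, where $X=X(t+\eps)$.

\emph{Case 1.} Take a smooth $\zeta:\overline G\to[0,1]$, equal to $1$ on $D$, with compact support $D'\subset U$. Put $\eta=e^{-(L+1)k\zeta}$. By \eqref{ims} and \eqref{peak},
\[
\frac d{ds}|\eta E^sf|^2\le C\eps k^2|\eta E^sf|^2+2Lk\,e^{-2(L+1)k}|E^sf|^2,\qquad0<s\le1 .
\]
Thus $|\eta Ef|\le C|f|$, and so $|(1-\chi_{D'})h|\le C|f|$.

Since $J(t+\eps,\cdot)$ is a continuous seminorm, \eqref{markov} gives $J(t+\eps,h)\le(\E\Theta^2)^{1/2}J(t,f)$. Apply Proposition \ref{prop} with $D'$ and $2Lk$ in place of $D$ and $k$. We obtain
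\[
\la Xh,h\ra\le|(1-\chi_{D'})h|\,|Xh|+|h|\,|\chi_{D'}Xh|\le C|f|\la Xh,h\ra^{1/2}+e^{Ck^{5/3}}|f|J(t,f)+4|f|^2 .
\]
Young's inequality gives the result.

\emph{Case 2.} Here $\E\Theta=1$, so
\[
h-e^{-\eps A}f=\E\Big[\Theta\int_0^\eps e^{-(\eps-s)A}Bq_f(s)\,dW(s)\Big].
\]
By \eqref{X}, $e^{-(\eps-s)A}Xe^{-(\eps-s)A}\le X(t+s)$. Therefore
\[
|X^{1/2}(h-e^{-\eps A}f)|^2\le\E\Theta^2\cdot\E\int_0^\eps\la X(t+s)Bq_f,Bq_f\ra\,ds\le e^{Ck^{3/2}}J(t,f)|f| ,
\]
and the result follows again.
\end{proof}

\subsection{Local estimates near the peak}
Fix $x_*\in S$ and introduce an auxiliary variable $r\in[-1,1]$. We define a weight $\varphi(r,x)$ and a relatively open neighborhood $\mathcal V$ of $(0,x_*)$ in $(-1,1)\times\overline G$.
\begin{itemize}
\item If $S\subset G$, let $\varphi=-r^2-|x-x_*|^2$ and $\mathcal V=(-1,1)\times S$.
\item If $S\subset\Gamma$, let $d\in C^\infty(\overline G)$ be positive in $G$ and equal to the distance to $\Gamma$ near $\Gamma$. Put $\psi=-d(x)-r^2-|x-x_*|^2$. Take $\mathcal V$ so small that $\nabla\psi\ne0$ on $\overline{\mathcal V}$ and $\mathcal V\cap(\R\times\Gamma)\subset\R\times S$. Let $\varphi$ be the weight of Lemma \ref{bulk} for $Z=\R\times G$ and $K=\overline{\mathcal V}$.
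\end{itemize}
In both cases $\varphi(0,x_*)=0$, and $\varphi<0$ at every other point.

The next lemma recovers $f$ on $S$ from $E^\theta f$. Its proof uses the Dirichlet quotient, as in the backward uniqueness argument of Bardos and Tartar \cite{BT}.

\begin{lm}\label{detect}
Let $k$ be large, $0<\theta\le1$, $|r|\le1$ and $f\in\HH^2$. Then $w=e^{k\varphi(r,\cdot)}f$ satisfies
\[
|\chi_Sw|\le e^{-\theta\delta k/2}|E^\theta f|+Ce^{-ck}|f|+C\eps^{1/8}|w|_{\HH^1}.
\]
\end{lm}

\begin{proof}
Assume $f\neq0$, and let $\kappa=\eps^{-1/4}\ge k$. Put $\eta=e^{k\varphi}$ if $S\subset G$, and $\eta=e^{k\varphi-\kappa d}$ if $S\subset\Gamma$. Then $0<\eta\le1$ and $|\chi_Sw|\le|\eta f|$. In the boundary case, the trace theorem on the level sets of $d$ gives $\int_Ge^{-2\kappa d}w^2\le C\kappa^{-1}|w|_{\HH^1}^2$. In both cases, therefore,
\begin{equation}\label{layer}
|(1-\chi_S)\eta f|+\sqrt\eps\,|\eta f|_{\HH^1}\le Ce^{-ck}|f|+C\eps^{1/8}|w|_{\HH^1}.
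\end{equation}
For $0\le s\le1$, set $h(s)=\eta E^sf\neq0$ and $\mathcal N(s)=\la Hh,h\ra/|h|^2$. Since $B\ge\beta+\delta$ on $S$,
\[
\la Hh,h\ra\le C\eps|h|_{\HH^1}^2-\delta k|h|^2+Ck|(1-\chi_S)h|^2 .
\]
If $\mathcal N(0)>-\frac34\delta k$, this bounds $|\eta f|$ by a multiple of the left side of \eqref{layer}, and we are done.

Suppose now that $\mathcal N(0)\le-\frac34\delta k$. We have $h'+Hh=g$, where
\[
g=\eps(A-\eta A\eta^{-1})h,\qquad|g|\le C\eps\big(\kappa|h|_{\HH^1}+\kappa^2|h|\big).
\]
As long as $\mathcal N\le0$, we have $\eps|h|_{\HH^1}^2\le Ck|h|^2$. Then $|g|\le|h|$ for large $k$, and
\[
\mathcal N'=\frac{-2|(H-\mathcal N)h|^2+2\la(H-\mathcal N)h,g\ra}{|h|^2}\le\frac{|g|^2}{2|h|^2}\le1 .
\]
By continuity, $\mathcal N\le1-\frac34\delta k$ on $[0,1]$. Hence $(\log|h|)'\ge-\mathcal N-1\ge\delta k/2$. It follows that $|\eta f|\le e^{-\theta\delta k/2}|h(\theta)|\le e^{-\theta\delta k/2}|E^\theta f|$.
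\end{proof}

The last term in Lemma \ref{detect} is not exponentially small in $k$. It will be absorbed by a local Carleman estimate. For $F$ defined on $(-1,1)$ with values in $\LL$ or in $\cH$, let $\|F\|_0$ be its $L^2$ norm, and let
\[
\|F\|_1^2=\|F\|_0^2+\|\partial_rF\|_0^2+\|A_0^{1/2}F\|_0^2 .
\]
Functions and operators on $\LL$ act on $\cH$ by composition on the left.

\begin{lm}\label{local}
Let $F\in C^\infty([-1,1];\operatorname{dom}\cA)$ satisfy $\partial_r^2F=\cA F$. Then, for large $k$,
\[
\|e^{k\varphi}F\|_1\le Ck^{10}\|\chi_Se^{k\varphi}F\|_0+Ce^{-ck}\|F\|_1 .
\]
\end{lm}

\begin{proof}
First let $w\in C^\infty(\R;\HH^2)$ have compact support in $\mathcal V$. Let $\gamma\ge0$, and put $f=e^{k\varphi}(-\partial_r^2+A_0+\gamma)e^{-k\varphi}w$. Identity \eqref{ims} and its analogue in $r$ give
\begin{equation}\label{la}
\|w\|_1^2+\gamma\|w\|_0^2\le\|f\|_0\|w\|_0+C_1k^2\|w\|_0^2 .
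\end{equation}
We claim that, uniformly in $\gamma$,
\begin{equation}\label{lb}
\|w\|_0\le Ck^{-3/2}\|f\|_0+Ck^9\big(\|\chi_Sw\|_0+\|\chi_Sf\|_0\big).
\end{equation}
This is trivial if $S\subset G$, and it follows from \eqref{la} if $\gamma\ge(C_1+1)k^2$. In the remaining case, let $Z=\R\times G$ and
\[
M_1=\|f\|_0+k^2\|w\|_0,\qquad M_0=\|\chi_Sf\|_0+k^2\|\chi_Sw\|_0 .
\]
By \eqref{la}, $\|(-\partial_r^2+A_0)w\|_0\le CM_1$. The Fourier transform in $r$ then gives $|w|_{H^2(Z)}\le CM_1$. So the trace of $\nabla w$ has norm at most $CM_1$ in $H^{1/2}(\partial Z)$. Its norm in $H^{-2}(\partial Z)$ is at most $CM_0$. For the tangential part this is clear, and for $\partial_\nu w$ it follows from the boundary component of the equation defining $f$. By interpolation,
\[
|\nabla w|_{L^2(\partial Z)}\le CM_0^{1/5}M_1^{4/5}\le C(k^{-2}M_1+k^8M_0).
\]
Since $\gamma\le Ck^2$, the same bound holds for $|\mathcal B(w)|^{1/2}$ with $\lambda=k$. Lemma \ref{bulk} now gives
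\[
k\|w\|_0\le C\big(k^{-1/2}\|f\|_0+k^{-2}M_1+k^8M_0\big),
\]
and \eqref{lb} follows for large $k$.

Next, let $\zeta$ be a smooth cutoff with compact support in $\mathcal V$, equal to $1$ near $(0,x_*)$. Put $w=\zeta e^{k\varphi}F$. Let $(e_j)$ be an orthonormal basis with $A_0e_j=\gamma_je_j$. Then
\[
e^{k\varphi}(-\partial_r^2+A_0+\gamma_j)e^{-k\varphi}(we_j)=(\mathcal Rw+g)e_j ,
\]
where
\[
\mathcal Rw=(A_0-A)w+w(A_0-A)+BwB,\qquad g=e^{k\varphi}[-\partial_r^2+A_0,\zeta]F .
\]
The operator $\mathcal R$ is bounded on $\cH$ and commutes with $\chi_S$. Since $\varphi\le-c$ wherever $\zeta\ne1$,
\[
\|g\|_0+\|(1-\zeta)e^{k\varphi}F\|_1\le Ce^{-ck}\|F\|_1 .
\]
Apply \eqref{lb} to each $we_j$, sum the squares, and absorb the term $k^{-3/2}\|\mathcal Rw\|_0$. This gives $\|w\|_0\le Ck^9(\|\chi_Sw\|_0+\|g\|_0)$. Summing \eqref{la} over $j$ gives $\|w\|_1\le Ck\|w\|_0+C\|g\|_0$, and the lemma is proved.
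\end{proof}

\subsection{Observability inequality}
We now combine these lemmas with the auxiliary elliptic variable of Lebeau and Robbiano \cite{LR}, applied to the second moment \eqref{rho}.

\begin{prop}\label{step}
There are $C_0,\tau_0>0$ such that, for $t\in[0,T/2]$, $0<\tau\le\tau_0$ and $h\in\LL$,
\[
\E|q_h(\tau)|^2\le e^{C_0\tau^{-5/3}}J(t,h)^2+e^{-1/\tau}|h|^2 .
\]
\end{prop}

\begin{proof}
Take $\tau_0=\min(1,T/12)$ and $|h|=1$, and write $q=q_h$ and $\rho=\rho_h$. Let $k$ be large, and suppose that
\begin{equation}\label{small}
e^{Ck^{5/3}}J(t,h)^2\le1,
\end{equation}
with the constant of Lemma \ref{tilt}. We shall prove that
\begin{equation}\label{goal}
\E|q(\tau)|^2\le e^{C/\tau-ck},
\end{equation}
with constants independent of $k$, $t$ and $\tau$. The proposition then follows by taking $k$ to be a large multiple of $1/\tau$, and by using \eqref{energy} when \eqref{small} fails.

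\emph{Step 1: the amplified part of $\rho$ is small.} Let $0<s\le2\tau$, so that $t+s\le2T/3$ and $t+2s+\eps\le T$. Combining \eqref{sym}, Lemma \ref{known} with $\omega=\cO$, and \eqref{gram}, we obtain the operator inequality
\[
\rho(s)\le e^{C/s}X(t+s+\eps).
\]
Apply Lemma \ref{tilt} at time $t+s$ to $f=q(s)$. By \eqref{markov} and \eqref{small},
\[
|E^{1/2}\rho(s)E^{1/2}|_{\cH}^2=\E\la\rho(s)Eq(s),Eq(s)\ra\le e^{C/s}.
\]
Let $\Pi$ be the spectral projection of $E$ on $[e^{\delta k/4},\infty)$. Then
\[
|\Pi\rho(s)|_{\cH}^2\le\|\Pi\rho(s)\Pi\|\,\tr\rho(s)\le e^{C/s-\delta k/4}.
\]
Now fix $s\in[\tau/2,\tau]$. By \eqref{rho}, $\Pi\rho(z)$ is holomorphic and bounded by $C$ in the disc $|z-s|<s$. The two-constants theorem in this disc, slit along $[s/2,3s/2]$, gives
\begin{equation}\label{disc}
|\Pi\rho(z)|_{\cH}\le e^{C/\tau-c_1k}\qquad\text{for }|z-s|\le s/4 .
\end{equation}

\emph{Step 2: $\rho$ is small on an open set.} Put
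\[
F(r)=\cosh(r\sqrt{\cA})\rho(s)=\sum_{j\ge0}\frac{(-r^2)^j}{(2j)!}\,\rho^{(j)}(s),\qquad|r|\le1 .
\]
Then $\partial_r^2F=\cA F$, and $\|F\|_1\le e^{C/\tau}$ by the spectral theorem. Cauchy's inequalities and \eqref{disc} give $\|\Pi F\|_0\le e^{C/\tau-c_1k}$. With $\theta=\min(1,c_1/L)$, it follows that
\[
\|E^\theta F\|_0\le e^{\theta\delta k/4}\|F\|_0+e^{\theta Lk}\|\Pi F\|_0\le e^{C/\tau+\theta\delta k/4}.
\]
Apply Lemma \ref{detect} to each $F(r)e_j$, sum the squares, and integrate in $r$:
\[
\|\chi_Se^{k\varphi}F\|_0\le e^{C/\tau-ck}+C\eps^{1/8}\|e^{k\varphi}F\|_1 .
\]
Since $k^{10}\eps^{1/8}\to0$, Lemma \ref{local} yields $\|e^{k\varphi}F\|_1\le e^{C/\tau-c_2k}$ for some $c_2>0$. The set
\[
\omega_*=\{x\in G:\varphi(0,x)>-c_2/2\}
\]
is open and nonempty, and it does not depend on $k$, $s$, $t$ or $\tau$. Taking the trace at $r=0$, we find
\[
|\chi_{\omega_*}\rho(s)|_{\cH}\le e^{C/\tau-c_2k/2},\qquad\tau/2\le s\le\tau .
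\]

\emph{Step 3: conclusion.} Let $P_\Lambda$ be the spectral projection of $A_0$ on $[0,\Lambda]$, so that $|P_\Lambda|_{\cH}\le C\Lambda^{N/4}$. Then
\begin{align*}
\E|\chi_{\omega_*}q(s)|^2&=\tr\big(P_\Lambda\chi_{\omega_*}\rho(s)\big)+\E\la\chi_{\omega_*}q(s),(1-P_\Lambda)q(s)\ra\\
&\le C\Lambda^{N/4}e^{C/\tau-c_2k/2}+C\Lambda^{-1/2}\,\E|q(s)|_{\HH^1}^2 .
\end{align*}
Choose $\Lambda=e^{c_2k/N}$ and use \eqref{energy}. This gives $\E\int_{\tau/2}^\tau|\chi_{\omega_*}q|^2\,ds\le e^{C/\tau-ck}$. By the Markov property, Lemma \ref{known} applies on $(\tau/2,\tau)$, and \eqref{goal} follows.
\end{proof}

The remainder is removed by a telescoping argument in the spirit of Miller \cite{Miller}.

\begin{thm}\label{obs}
In Cases 1 and 2, there are $M,C>0$ such that
\[
\E|q_h(t)|^2\le C\exp(Mt^{-5})\,J(0,h)^2\qquad(0<t\le T,\ h\in\LL).
\]
\end{thm}

\begin{proof}
Choose $0<\eta\le\min(\tau_0,1/2)$ with $320\,C_0\eta^{1/3}\le1/2$. Put $M=C_0\eta^{-5/3}$ and $t_*=\min(1,T/2)$. The function
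\[
\mathcal E(t)=\exp(-Mt^{-5})\,\E|q_h(t)|^2
\]
is bounded on $(0,t_*]$. For $t$ in this interval, let $\tau=\eta t^3\le t/2$. Apply Proposition \ref{step} at time $t-\tau$ to the state $q_h(t-\tau)$. By the Markov property and \eqref{markov},
\[
\E|q_h(t)|^2\le\exp(Mt^{-5})J(0,h)^2+e^{-1/\tau}\,\E|q_h(t-\tau)|^2 .
\]
Moreover,
\[
M\big((t-\tau)^{-5}-t^{-5}\big)\le320\,M\tau t^{-6}=\frac{320\,C_0\eta^{1/3}}\tau\le\frac1{2\tau}.
\]
Hence $\mathcal E(t)\le J(0,h)^2+\frac12\mathcal E(t-\tau)$. Taking the supremum gives $\mathcal E\le2J(0,h)^2$ on $(0,t_*]$. For $t\ge t_*$, use $\E|q_h(t)|^2\le C\,\E|q_h(t_*)|^2$.
\end{proof}

\section{Proofs of the main results}\label{s6}

\begin{proof}[Proof of Theorems \ref{main} and \ref{diff}]
Since $X$ is bounded, Theorem \ref{obs} gives
\begin{equation}\label{bounded}
\Big|\E\int_0^T\la\xi,Xq_h\ra\,dt\Big|\le C\,\big|\exp(Mt^{-5})\xi\big|_{L^2_{\mathcal F}(0,T;\LL)}\,J(0,h).
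\end{equation}
In Case 1, $J(0,h)$ is the norm of $\chi_{G_0}Xq_h$ in $L^2_{\mathcal F}(0,T;L^2(G_0))$. By \eqref{bounded}, the map
\[
\chi_{G_0}Xq_h\longmapsto-\E\int_0^T\la\xi,Xq_h\ra\,dt
\]
is a well defined bounded linear functional on a subspace of this Hilbert space. Let $u$ represent it on the closure of that subspace. Then $u$ obeys the stated bound, and \eqref{moment} holds with $v=0$. Proposition \ref{red} now gives Theorem \ref{main}.

In Case 2, the same argument on the subspace $\{XBq_h:h\in\LL\}$ of $L^2_{\mathcal F}(0,T;\LL)$ produces $v$ such that \eqref{moment} holds with $u=0$. This proves Theorem \ref{diff}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
For $j\ge1$, the equation $\mu\cos\mu=(1+\mu^2)\sin\mu$ has a root $\mu_j\in(j\pi,j\pi+\pi/2)$. The function $h_j=\sin(\mu_j|x|)/|x|$, together with its trace, satisfies $Ah_j=\mu_j^2h_j$.

The function $g(s)=\cos s-\sin s\coth s$ also has a zero in each of these intervals. Hence, for every $n$, the set of $r\in(0,1)$ such that
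\begin{equation}\label{res}
|g(\mu_jr)|<e^{-\mu_j^3}
\end{equation}
for some $j\ge n$ is open and dense. By Baire's theorem, \eqref{res} holds for infinitely many $j$ when $r$ lies in a dense $G_\delta$ set. Fix such an $r$, consider only these indices, and write $\mu=\mu_j$.

Let $w=(A+\mu^2)^{-1}\cC h_j$. By \eqref{X},
\[
p_j(t):=X(t)q_{h_j}(t)=e^{-t\mu^2}w-e^{-T\mu^2}e^{-(T-t)A}w .
\]
Define $\widetilde w\in\HH^1$ by $\widetilde w=0$ outside $\cO$ and
\[
\widetilde w(x)=\frac1{2\mu^2|x|}\Big(\sin(\mu|x|)-\sin(\mu r)\frac{\sinh(\mu|x|)}{\sinh(\mu r)}\Big)\qquad\text{in }\cO .
\]
It solves $(-\Delta+\mu^2)\widetilde w=h_j$ in $\cO$, and its normal derivative on $\partial\cO$, taken from inside, is $g(\mu r)/(2\mu r)$. The variational formulation and the trace theorem give $|w-\widetilde w|\le C|g(\mu r)|$. By \eqref{res},
\[
|\chi_{G_0}p_j(t)|\le Ce^{-T\mu^2},\qquad0\le t\le T .
\]
On the other hand, $|h_j|\le C$ and $|\cC h_j|\ge c$. For $t\le t_2$,
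\[
\la p_j(t),h_j\ra=e^{-t\mu^2}\,\frac{1-e^{-2(T-t)\mu^2}}{2\mu^2}\,|\cC h_j|^2\ge c\mu^{-2}e^{-t_2\mu^2}.
\]
So the sequence $e^{T\mu_j^2}p_j$ is unbounded in $L^2(t_1,t_2;\LL)$. By the uniform boundedness principle, its pairing with some $\xi$ in that space is unbounded. Its pairing with any $\chi_{G_0}u$ is bounded, and $v$ does not appear in \eqref{moment} because $B=0$. Therefore \eqref{moment} cannot hold for this $\xi$.
\end{proof}

\section{Conclusion and further comments}

For deterministic, time independent coefficients, we have shown that an accessible peak of the noise can replace both the overlap of the two regions and the controls in the diffusion. We end with one consequence and three questions.

\begin{enumerate}
\item Under (H), Theorem \ref{obs} shows that the map $h\mapsto\chi_{G_0}Xq_h$ is injective. Its adjoint sends $u$ to the contribution of $u$ to the gradient of $\Phi$, and hence has dense range in $\LL$. Thus, for any unperturbed initial state in $\LL$ and any $\xi\in L^2_{\mathcal F}(0,T;\LL)$, the control $u$ alone makes this gradient arbitrarily small. In our setting, this answers the question on $\eps$-insensitization raised in \cite[Section 6]{BBEO}.

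\item We do not claim that (H) is necessary. It would be interesting to know whether Theorem \ref{main} holds for every noise that is not constant in space and for all regions. A first case not covered here is a noise supported inside $\cO$.

\item The exponent $5$ in the weight comes from the exponent $5/3$ in Proposition \ref{prop}, which we have not optimized. We do not know whether $\exp(Mt^{-1})$ is admissible for disjoint regions.

\item The proof uses holomorphy in time in an essential way. Adapted coefficients, or coefficients that are only measurable in time, would need another argument.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Alabau} F. Alabau-Boussouira, Insensitizing exact controls for the scalar wave equation and exact controllability of 2-coupled cascade systems of PDE's by a single control, \emph{Math. Control Signals Systems}, \textbf{26} (2014), 1--46.

\bibitem{ABGT} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos, and L. de Teresa, New phenomena for the null controllability of parabolic systems: minimal time and geometrical dependence, \emph{J. Math. Anal. Appl.}, \textbf{444} (2016), 1071--1113.

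\bibitem{BT} C. Bardos and L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, \emph{Arch. Rational Mech. Anal.}, \textbf{50} (1973), 10--25.

\bibitem{BBEM} M. Baroun, S. Boulite, A. Elgrou, and L. Maniar, Null controllability for backward stochastic parabolic convection-diffusion equations with dynamic boundary conditions, \emph{Math. Control Relat. Fields} (2024); arXiv:2401.04816.

\bibitem{BBEO} M. Baroun, S. Boulite, A. Elgrou, and O. Oukdach, Insensitizing controls for stochastic parabolic equations with dynamic boundary conditions, arXiv:2411.18501 (2024).

\bibitem{BF} O. Bodart and C. Fabre, Controls insensitizing the norm of the solution of a semilinear heat equation, \emph{J. Math. Anal. Appl.}, \textbf{195} (1995), 658--683.

\bibitem{BEMR} S. Boulite, A. Elgrou, L. Maniar, and A. Rhandi, Carleman estimates for backward anisotropic stochastic parabolic equations with general dynamic boundary conditions and applications, arXiv:2510.12345 (2025).

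\bibitem{BER} S. Boulite, A. Elgrou, and A. Rhandi, Insensitizing control problems for coupled stochastic parabolic systems with state and gradient observations, arXiv:2609.02712 (2026).

\bibitem{Buffe} R. Buffe, Stabilization of the wave equation with Ventcel boundary condition, \emph{J. Math. Pures Appl.}, \textbf{108} (2017), 207--259.

\bibitem{dT} L. de Teresa, Insensitizing controls for a semilinear heat equation, \emph{Comm. Partial Differential Equations}, \textbf{25} (2000), 39--72.

\bibitem{Dolecki} S. Dolecki, Observability for the one-dimensional heat equation, \emph{Studia Math.}, \textbf{48} (1973), 291--305.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337 (2026).

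\bibitem{KT} O. Kavian and L. de Teresa, Unique continuation principle for systems of parabolic equations, \emph{ESAIM Control Optim. Calc. Var.}, \textbf{16} (2010), 247--274.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations}, \textbf{20} (1995), 335--356.

\bibitem{Lions} J.-L. Lions, Remarques pr\'eliminaires sur le contr\^ole des syst\`emes \`a donn\'ees incompl\`etes, in \emph{Actas del Congreso de Ecuaciones Diferenciales y Aplicaciones}, Universidad de M\'alaga, 1989, 43--54.

\bibitem{Liu} X. Liu, Global Carleman estimate for stochastic parabolic equations, and its application, \emph{ESAIM Control Optim. Calc. Var.}, \textbf{20} (2014), 823--839.

\bibitem{Lu} Q. L\"u, Some results on the controllability of forward stochastic heat equations with control on the drift, \emph{J. Funct. Anal.}, \textbf{260} (2011), 832--851.

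\bibitem{LW} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937 (2026).

\bibitem{MMS} L. Maniar, M. Meyries, and R. Schnaubelt, Null controllability for parabolic equations with dynamic boundary conditions, \emph{Evol. Equ. Control Theory}, \textbf{6} (2017), 381--407.

\bibitem{MOT} S. Micu, J. H. Ortega, and L. de Teresa, An example of $\varepsilon$-insensitizing controls for the heat equation with no intersecting observation and control regions, \emph{Appl. Math. Lett.}, \textbf{17} (2004), 927--932.

\bibitem{Miller} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B}, \textbf{14} (2010), 1465--1485.

\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward stochastic parabolic equations, \emph{SIAM J. Control Optim.}, \textbf{48} (2009), 2191--2216.

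\bibitem{YS} Y. Yan and F. Sun, Insensitizing controls for a forward stochastic heat equation, \emph{J. Math. Anal. Appl.}, \textbf{384} (2011), 138--150.

\end{thebibliography}
\end{document}
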